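\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Hierarchical Control without Rate Bounds on the Abstract Input,\\
with Order-Optimal Precision for Minimum-Phase Linear Systems}
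\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Li, Arcak, Zamani and Zhong construct general approximate alternating simulation (gAAS) relations between linear systems when the abstract input is continuous and a weighted sum of the abstract state, input and input rate is small. This paper replaces that hypothesis by feasibility: some concrete trajectory, chosen in hindsight and using at most a fraction $1-\delta$ of a Euclidean input bound, stays within $\eps_0$ of the abstract one. Apart from the margin $\delta$, this is necessary. The abstraction may be nonlinear, and its input need only be measurable and locally bounded.

We first measure closeness in the concrete state space and give a static interface. The resulting theorem contains the earlier one with no loss in the constants, and covers a class of nonlinear concrete systems. We then compare outputs only, for stabilizable and observable linear systems with independent inputs. If the system is left invertible and minimum phase, the best worst-case precision of a causal interface has exact order $\eps_0\delta^{-q}$ once $\eps_0$ is small relative to $\delta$. Here $q=r-1$ if the highest order $r$ of a zero at infinity occurs once, and $q=r-\frac12$ otherwise. For every other such system and every small margin, the best precision does not tend to zero with $\eps_0$.
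\end{abstract}

\section{Introduction}

Controllers for cyber-physical systems are often designed on a model that is much simpler than the plant. In hierarchical control, the plant is the \emph{concrete system} $\Sigma$ and the model is the \emph{abstract system} $\hat\Sigma$. An interface converts the abstract trajectory, while it is being generated, into an input of $\Sigma$ that keeps the two outputs close. Since actuators are bounded, some abstract trajectories cannot be followed. A refinement theorem is therefore judged both by its precision and by the trajectories that it admits.

Simulation functions and linear interfaces for this purpose were developed by \citet{GP09}. Input constraints for linear systems are handled by \citet{STMP25}, and nonlinear systems are treated through invariance equations by \citet{NGS26}. Tracking error bounds have also been computed by Hamilton--Jacobi reachability \citep{H17}, by sum-of-squares programming \citep{SYSA22}, and by learning combined with verification \citep{LKAL26}. These methods fix an abstraction, and their guarantees rest on bounds for its inputs or states.

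The general approximate alternating simulation (gAAS) relation of \citet{ZAZ24} includes the abstract input in the relation. \citet{HLAZZ26} carried it over to continuous time. Their main result, Theorem~4.2, gives a linear interface for a pair of linear systems, provided that $\hat u$ is continuous and a weighted sum of $\|\hat x\|$, $\|\hat u\|$ and $\|\dot{\hat u}\|$ is small. This excludes many trajectories that the concrete system can follow easily.

We ask whether a single interface can refine every abstract trajectory that could have been followed with knowledge of the future, given a small margin $\delta$ in the input bound. The contributions are the following.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:static} extends the main theorem of \citet{HLAZZ26} to measurable abstract inputs, nonlinear abstractions, and concrete systems $\dot x=f(x)+Bu$ that satisfy a contraction condition and a Lipschitz condition. If any trajectory with margin $\delta$ keeps the simulation function below a sufficiently small $\eps_0$, a static interface keeps it below $O(\eps_0\delta^{-1/2})$, and below $O(\eps_0)$ for a single input (Corollary~\ref{cor:complete}).
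\item Theorem~\ref{thm:sharp} dispenses with the matching equations and the simulation function. Among stabilizable and observable linear systems with independent inputs, it identifies exactly those for which, at every margin, the causal precision tends to zero with the hindsight precision. For these systems and small $\eps_0$, it gives matching upper and lower bounds of order $\eps_0\delta^{-q}$.
\end{enumerate}

Several ingredients have earlier sources. The saturated unit-vector feedback is classical \citep{CL81}. Higher-order sliding modes give accuracy proportional to a measurement error when the control gain is large enough \citep{L03}, whereas here the spare input is arbitrarily small. Our rank condition is the strong detectability of \citet{H83}. Comparison with a clairvoyant controller is the subject of competitive control, for quadratic costs without input bounds \citep{GH23}. Closest to our lower bound is the pursuit of an imprecisely located target in the plane \citep{R03,KS15}, also known from Problem~3 of the 2017 International Mathematical Olympiad. It corresponds to $r=1$, and we borrow its evasion maneuver. To our knowledge, the exponents for general linear systems and the classification are new.

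Section~\ref{sec:pre} fixes the setting and states the problem. Section~\ref{sec:gaas} connects gAAS relations with feasible trajectories. Section~\ref{sec:main} contains the refinement theorems, Section~\ref{sec:case} applies them to an example, and Section~\ref{sec:con} concludes.

\section{Preliminary and problem formulation}\label{sec:pre}

\subsection{Notations}

Vectors carry the Euclidean norm, matrices carry the spectral norm, and $\|\cdot\|_\infty$ is the supremum norm of a signal. We write $\|x\|_M=\|M^{1/2}x\|$, $\mathcal B_m(b)=\{u\in\R^m:\|u\|\le b\}$ and $\sat(v)=v/\max\{1,\|v\|\}$. For $z\ne0$ and $0\le\varrho<1$,
\begin{equation}\label{eq:angle}
\|\tilde z-z\|\le\varrho\|z\|\quad\Longrightarrow\quad \cos\angle(z,\tilde z)\ge\sqrt{1-\varrho^2},
\end{equation}
and the cosine equals $1$ if the two vectors are also collinear.

A proper transfer matrix acts on signals on $[0,\infty)$ from zero initial conditions, so $s^{-1}$ is integration. The ring of proper real rational functions without poles in $\re s\ge0$ is denoted by $\cS$. For a matrix $H$ over $\cS$, let $\|H\|_1$ be $\|H(\infty)\|$ plus the integral of the norm of the impulse response of $H-H(\infty)$. This quantity bounds the peak gain, is submultiplicative, and is unchanged by $s\mapsto s/\lambda$ for $\lambda>0$. If $k=(1+Ts)^{-i}$ with $T>0$ and $i\ge0$, then $k$ and $(1-k)/s$ have nonnegative impulse responses, and
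\begin{equation}\label{eq:kernel}
\|k\|_1=1,\qquad \|(1-k)/s\|_1=iT,\qquad \|s^lk\|_1\le(2/T)^l\quad(0\le l\le i).
\end{equation}

\subsection{Preliminary}

We consider
\begin{equation}\label{eq:sys}
\Sigma:\ \dot x=f(x)+Bu,\quad y=Cx,\qquad\qquad
\hat\Sigma:\ \dot{\hat x}=\hat f(\hat x,\hat u),\quad \hat y=\hat h(\hat x).
\end{equation}
Here $x\in\R^n$, $u\in U=\mathcal B_m(b)$ with $b>0$, $\hat x\in\hat X$, $\hat u\in\hat U$ and $y,\hat y\in\R^p$. The initial sets are $X_0$ and $\hat X_0$. The map $f$ is locally Lipschitz, $\hat h$ is continuous, and $B\ne0$. Trajectories are defined on $[0,\infty)$ and have measurable, locally bounded inputs. The interfaces constructed below remain valid for any $U\supseteq\mathcal B_m(b)$. For these systems the definition of \citet{HLAZZ26} takes the following form.

\begin{definition}\label{def:gaas}
A set $\mathcal R\subseteq\R^n\times\hat X\times\hat U$ is an \emph{$\eps$-gAAS relation} if:
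\begin{enumerate}[(i)]
\item each $\hat x_0\in\hat X_0$ occurs in a triple $(x_0,\hat x_0,\hat u_0)\in\mathcal R$ with $x_0\in X_0$;
\item $\|Cx-\hat h(\hat x)\|\le\eps$ on $\mathcal R$;
\item from each triple of $\mathcal R$ there starts a pair of trajectories of $\Sigma$ and $\hat\Sigma$ along which $(x,\hat x,\hat u)$ stays in $\mathcal R$.
\end{enumerate}
\end{definition}

\subsection{Motivation and problem formulation}

\begin{example}\label{ex}
Let $\Sigma$ be $\ddot y=u$ and let $\hat\Sigma$ be $\dot{\hat y}=\hat u$, both starting at rest. For $\eps=0.5$ and $b=0.569$, the design of \citet{HLAZZ26} admits $|\dot{\hat u}|\le0.0486$. Yet the ramp $\hat u=0.5t$ can be followed exactly. Moreover, if $\hat u$ alternates between $1$ and $-1$ every $\eps_0$ time units, then $u=0$ already gives precision $\eps_0$. Thus neither a small rate nor continuity of $\hat u$ is needed.
\end{example}

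A \emph{reference} is a measurable, locally bounded signal $\hat y:[0,\infty)\to\R^p$, such as the output of an abstract trajectory.

\begin{definition}\label{def:feas}
A reference is \emph{$(\eps_0,\delta)$-feasible from $x_0$} if some trajectory $(x^*,u^*,y^*)$ of $\Sigma$, called a \emph{witness}, satisfies
\[
x^*(0)=x_0,\qquad \|u^*\|_\infty\le(1-\delta)b,\qquad \|y^*-\hat y\|_\infty\le\eps_0 .
\]
A \emph{causal interface} maps references to inputs with values in $U$, in such a way that references that agree on $[0,t]$ give inputs that agree almost everywhere on $[0,t]$. The \emph{optimal precision} is
\[
\cE(\eps_0,\delta)=\inf_{\text{causal interfaces}}\ \ \sup_{(\eps_0,\delta)\text{-feasible }\hat y}\ \|y-\hat y\|_\infty ,
\]
where $y$ is the output of $\Sigma$ from $x_0$.
\end{definition}

The witness may depend on the whole future of $\hat y$ and is unknown to the interface. Causal interfaces include all well-posed static or dynamic feedbacks of $x$ and $\hat y$. Our problem is to construct interfaces for feasible trajectories and to determine $\cE$.

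\section{gAAS relations and feasible trajectories}\label{sec:gaas}

Call a family of pairs of trajectories of $\Sigma$ and $\hat\Sigma$ \emph{covering} if each $\hat x_0\in\hat X_0$ is the abstract initial state of a pair whose concrete initial state lies in $X_0$.

\begin{proposition}\label{prop}
A set is an $\eps$-gAAS relation if and only if it is the set of triples $(x(t),\hat x(t),\hat u(t))$ visited by a covering family of pairs with $\|y-\hat y\|_\infty\le\eps$.
\end{proposition}

\begin{proof}
The visited set satisfies (i) and (ii) of Definition~\ref{def:gaas} by hypothesis. It satisfies (iii) because a time shift of a trajectory is a trajectory. Conversely, given $\mathcal R$, take the family of all pairs supplied by (iii).
\end{proof}

Consequently, any abstract trajectory along which an $\eps_0$-gAAS relation is maintained, by whatever method, has an $(\eps_0,0)$-feasible output. Up to the margin, feasibility is therefore the weakest hypothesis that a refinement theorem can have. The proposition also shows that the substance of such a theorem lies in producing the concrete input causally.

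\section{Hierarchical control for feasible trajectories under the $\eps$-gAAS relation}\label{sec:main}

\subsection{A static interface}

Fix $M\succ0$, $K\in\R^{m\times n}$, and continuous maps $\pi(\hat x,\hat u)\in\R^n$ and $\varphi(\hat x,\hat u)\in\R^m$. For $\ell\ge0$ and $e\in\R^n$, let $\zeta(e)$ be the unique minimizer of $\|e-B\zeta\|_M$ over $\zeta\in\mathcal B_m(\ell)\cap(\ker B)^\perp$, and let $W(e)\le\|e\|_M$ be the minimum. Define
\begin{align}
V_g(x,\hat x,\hat u)&=\|x-\pi\|_M,\nonumber\\
u_g(x,\hat x,\hat u)&=\varphi+K(x-\pi)-b_1\sat\bigl(2\zeta(x-\pi)/\ell\bigr),\label{eq:ug}
\end{align}
where the last term is omitted if $\ell=0$. Let $\gamma_-$ and $\gamma_+$ be the smallest nonzero and the largest singular value of $M^{1/2}B$. Put $\gamma_K=\|KM^{-1/2}\|$ and $f_K(x)=f(x)+BKx$. Let $\chi=0$ if $\rank B=1$, and $\chi=1$ otherwise.

\begin{assumption}\label{as:static}
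There are $a_1>0$ and $\gamma_f\ge0$ such that, for all values of the arguments,
\begin{align}
&C\pi(\hat x,\hat u)=\hat h(\hat x),\qquad C^\T C\preceq M,\label{eq:match}\\
&(x-x')^\T M\bigl(f_K(x)-f_K(x')\bigr)\le-\tfrac{a_1}{2}\|x-x'\|_M^2,\label{eq:contr}\\
&\|f_K(x+B\zeta)-f_K(x)\|_M\le\gamma_f\|\zeta\|.\label{eq:lip}
\end{align}
\end{assumption}

For $f(x)=Ax$, condition \eqref{eq:contr} is the usual Lyapunov inequality and \eqref{eq:lip} always holds for some $\gamma_f$.

\begin{theorem}\label{thm:static}
Let Assumption~\ref{as:static} hold, and let $\eps,\eps_0,\bar r,\ell,b_0,b_1\ge0$ satisfy
\begin{equation}\label{eq:budget}
\frac{2}{a_1}\bigl(\bar r+\gamma_f\ell+\gamma_+\gamma_K\eps_0\bigr)\le\omega:=\eps-\eps_0-\gamma_+\ell .
\end{equation}
Suppose that either $\ell=b_0=b_1=0$, or
\begin{equation}\label{eq:leash}
\ell>0,\qquad \varrho:=\frac{\eps_0}{\gamma_-\ell}\le\frac12,\qquad b_0\le b_1\sqrt{1-\chi\varrho^2}.
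\end{equation}
Consider an abstract trajectory and a concrete initial state such that:
\begin{enumerate}[(i)]
\item some locally absolutely continuous $x^*$ and some measurable $u^*$ satisfy
\[
\|x^*-\pi\|_M\le\eps_0,\qquad\|u^*\|\le b_0,\qquad \|\dot x^*-f(x^*)-B(\varphi+u^*)\|_M\le\bar r
\]
along the trajectory, the last inequality almost everywhere;
\item $\|\varphi\|+\gamma_K\eps+b_1\le b$ along the trajectory;
\item $W(x(0)-x^*(0))\le\omega$.
\end{enumerate}
Then the interface \eqref{eq:ug} gives $u(t)\in U$ and $\|y(t)-\hat y(t)\|\le V_g\le\eps$ for all $t\ge0$. The triples visited by any covering family of such pairs form an $\eps$-gAAS relation.
\end{theorem}

\begin{proof}
Put $e=x-x^*$ and $\nu=x^*-\pi$, so that $x-\pi=e+\nu$. Let $d=\dot x^*-f(x^*)-B(\varphi+u^*)$, and let $u_s$ be the last term of \eqref{eq:ug}, including its sign. Then
\[
\dot e=f_K(x)-f_K(x^*)+BK\nu-d+B(u_s-u^*).
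\]
Write $\zeta=\zeta(e)$ and $e_0=e-B\zeta$. Since $W$ is the $M$-distance to a compact convex set, $\frac12W^2$ is continuously differentiable with gradient $Me_0$.

We claim that $e_0^\T MB(u_s-u^*)\le0$. This is clear if $\ell=b_0=b_1=0$. Otherwise, optimality of $\zeta$ gives $B^\T Me_0=\lambda\zeta$ with $\lambda\ge0$, and $\lambda=0$ unless $\|\zeta\|=\ell$. So suppose that $\|\zeta\|=\ell$. Projection onto a convex set is nonexpansive, hence
\[
\|\zeta(e+\nu)-\zeta\|\le\eps_0/\gamma_-=\varrho\ell\le\ell/2 .
\]
Thus $u_s$ has norm $b_1$ and is opposite to $\zeta(e+\nu)$. By \eqref{eq:angle} and \eqref{eq:leash},
\[
\zeta^\T(u_s-u^*)\le\ell\bigl(b_0-b_1\sqrt{1-\chi\varrho^2}\bigr)\le0,
\]
which proves the claim.

Now apply \eqref{eq:contr} to the pair $x$, $x^*+B\zeta$, whose difference is $e_0$, and apply \eqref{eq:lip} at $x^*$. With \eqref{eq:budget} this gives, almost everywhere,
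\[
\frac{d}{dt}\frac{W^2}{2}\le-\frac{a_1}{2}W^2+W\bigl(\gamma_f\ell+\gamma_+\gamma_K\eps_0+\bar r\bigr)\le\frac{a_1}{2}W(\omega-W).
\]
By (iii), $W\le\omega$ as long as the solution exists. Hence $e$ is bounded and the solution is global. Finally $V_g\le W+\gamma_+\ell+\eps_0\le\eps$. The output bound follows from \eqref{eq:match}, the input bound from (ii), and the last assertion from Proposition~\ref{prop}.
\end{proof}

\begin{remark}\label{rem:contain}
Theorem~4.2 of \citet{HLAZZ26} is the case of two linear systems with
\[
\pi=P\hat x+S\hat u,\qquad\varphi=Q\hat x+R\hat u,\qquad\eps_0=\ell=b_0=b_1=0 .
\]
Indeed, with $x^*=\pi$ and $u^*=0$,
\[
-d=(AP-P\hat A+BQ)\hat x+(AS+BR-P\hat B)\hat u-S\dot{\hat u},
\]
and their hypothesis (i) gives $\|d\|_M\le\bar r_{\max}$. Condition \eqref{eq:budget} becomes $2\bar r_{\max}/a_1\le\eps$, their input condition implies (ii), and (iii) becomes $V_g\le\eps$ at time zero. The interface and the relation are then theirs.
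\end{remark}

The interface does not use $x^*$ or $u^*$. These may therefore be chosen in hindsight, which gives the next statement.

\begin{corollary}\label{cor:complete}
Let Assumption~\ref{as:static} hold, let $\eps_0>0$ and $0<\delta\le\frac12$, and put
\[
\eps=c_*\eps_0\delta^{-\chi/2},\qquad c_*=1+\frac{2\gamma_+}{\gamma_-}+\frac2{a_1}\Bigl(\frac{2\gamma_f}{\gamma_-}+\gamma_+\gamma_K\Bigr).
\]
Suppose that $\gamma_K\eps\le\delta b/2$. Then one interface of the form \eqref{eq:ug} has the following property. If some concrete trajectory with $\|u^*\|_\infty\le(1-\delta)b$ keeps $V_g\le\eps_0$ along an abstract trajectory, then the interface keeps $V_g\le\eps$ and $u\in U$ from the same initial state.
\end{corollary}

\begin{proof}
Take $\varphi=0$, $\bar r=0$, $b_0=(1-\delta)b$, $b_1=(1-\delta/2)b$ and $\ell=2\eps_0\delta^{-\chi/2}/\gamma_-$. Then $\varrho=\delta^{\chi/2}/2$, and \eqref{eq:leash} follows from $(1-\delta/2)(1-\delta/4)\ge1-\delta$. The choice of $c_*$ gives \eqref{eq:budget}. Conditions (i)--(iii) hold with the given trajectory as $(x^*,u^*)$.
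\end{proof}

\subsection{Optimal precision for linear systems}

Corollary~\ref{cor:complete} still needs a map $\pi$, and a witness whose whole state is close to it. We now assume only that the outputs are close.

\begin{assumption}\label{as:lin}
We have $f(x)=Ax$, the pair $(A,B)$ is stabilizable, the pair $(C,A)$ is observable, and $B$ has full column rank.
\end{assumption}

Subtracting $Ce^{At}x_0$ from the references shows that $\cE$ does not depend on $x_0$. The system is left invertible and minimum phase when
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}=n+m\qquad\text{for all }s\in\mathbb C\text{ with }\re s\ge0 .
\end{equation}
In this case, let $r_1<\dots<r_J=r$ be the distinct orders of the zeros at infinity of $C(sI-A)^{-1}B$, with multiplicities $m_1,\dots,m_J$. If the system has a vector relative degree, these orders are its entries. Define
\[
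q=\begin{cases}r-1&\text{if }m_J=1,\\ r-\frac12&\text{if }m_J\ge2.\end{cases}
\]

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:lin} hold.
\begin{enumerate}[(a)]
\item Suppose that \eqref{eq:rank} holds. There are $c_-,c_+>0$, depending only on $\Sigma$, and for each $\delta\in(0,\frac12]$ there is $\bar\eps(\delta)>0$, such that
\begin{equation}\label{eq:sharp}
c_-\,\eps_0\,\delta^{-q}\le\cE(\eps_0,\delta)\le c_+\,\eps_0\,\delta^{-q}\qquad\text{for }0<\eps_0\le\bar\eps(\delta).
\end{equation}
The upper bound is achieved by a finite-dimensional dynamic interface that depends only on $\Sigma$, $x_0$, $\eps_0$ and $\delta$.
\item Suppose that \eqref{eq:rank} fails. Then $\inf_{\eps_0>0}\cE(\eps_0,\delta)>0$ for all sufficiently small $\delta$.
\end{enumerate}
Both lower bounds hold already for the outputs of the abstraction $\dot{\hat x}=\hat u$, $\hat y=\hat x$, with $\hat U=\R^p$ and $\hat x(0)=Cx_0$.
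\end{theorem}

By Proposition~\ref{prop}, the interface in (a) maintains a $c_+\eps_0\delta^{-q}$-gAAS relation for any abstraction, along any covering family with $(\eps_0,\delta)$-feasible abstract outputs. For the abstraction used in the lower bounds, the past of $(\hat x,\hat u)$ carries the same information as the past of $\hat y$, so access to $\hat u$ does not help.

In the proofs we take $x_0=0$, rescale $B$ so that $b=1$, and fix $K$ with $A_K=A+BK$ Hurwitz. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\Sigma$. The symbol $o(\cdot)$ refers to $\eps_0\to0$ with $\delta$ fixed, uniformly in time and over feasible references. A subscript $j$ on an $\R^m$-valued signal denotes its block of size $m_j$.

\begin{lemma}\label{lem:form}
Let Assumption~\ref{as:lin} and \eqref{eq:rank} hold, and put $D=\diag\bigl((s+1)^{-r_j}I_{m_j}\bigr)_{j=1}^J$. After an orthogonal change of input coordinates, there are matrices $L,L^+,N$ over $\cS$, with $L^+L=I$ and $N$ strictly proper, such that the input--output pairs of the unconstrained system from rest are exactly
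\begin{equation}\label{eq:form}
u=w+Nw,\qquad y=LDw,\qquad w\text{ measurable and locally bounded}.
\end{equation}
The signal $w$ depends causally on $u$.
\end{lemma}

\begin{proof}
For $\re s\ge0$, the rank in \eqref{eq:rank} equals $n+\rank G(s)$, where $G=C(sI-A_K)^{-1}B$. The ring $\cS$ is Euclidean, so any matrix over it can be diagonalized by left and right factors that are invertible over $\cS$ \citep{V85}. For $G$, the diagonal entries are strictly proper and have no zeros in $\re s\ge0$. Up to units, they are thus positive powers of $(s+1)^{-1}$. This gives $G=LD\Gamma$, with $L$ left invertible and $\Gamma$ invertible over $\cS$. The exponents are the orders of the zeros at infinity, which state feedback preserves.

Write $\Gamma(\infty)=H\Omega$ with $H$ lower triangular and $\Omega$ orthogonal. Since the orders increase, $DHD^{-1}$ is invertible over $\cS$. Replace $L$ by $LDHD^{-1}$ and $\Gamma$ by $H^{-1}\Gamma$, and rotate the input by $\Omega$. Then $\Gamma(\infty)=I$. Now set $w=\Gamma(u-Kx)$ and $I+N=(I+K(sI-A_K)^{-1}B)\Gamma^{-1}$. Any $w$ is realized by $u=Kx+\Gamma^{-1}w$.
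\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}(a)]
Let $\sigma=c_0\delta$, where $c_0\in(0,1)$ is a sufficiently small constant depending only on $\Sigma$. No implied constant below depends on $c_0$. Throughout, $\eps_0$ is small in terms of $\delta$. Fix a feasible reference and write its witness as $u^*=w^*+g^*$, with $g^*=Nw^*$. Then
\[
L^+\hat y=Dw^*+\nu,\qquad\|\nu\|_\infty\lesssim\eps_0 .
\]
We call a signal \emph{known} if it is computed causally from $\hat y$.

\medskip\noindent\emph{Step 1: removing the coupling.}
Put $\tau=\eps_0^{1/r}$ and $k_0=(1+\tau s)^{-r}$. Since $N$ is strictly proper, \eqref{eq:kernel} gives
\begin{equation}\label{eq:N}
\|N(1-k_0)\|_1\lesssim\tau,\qquad\|Nk_0D^{-1}\|_1\lesssim\tau^{1-r}.
\end{equation}
Define the known signal $g$ by the well-posed linear loop $g=Nk_0D^{-1}L^+\hat y-N(1-k_0)g$. We also have $g^*=Nk_0w^*+N(1-k_0)(u^*-g^*)$. Subtraction yields
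\[
g-g^*=Nk_0D^{-1}\nu-N(1-k_0)(u^*+g-g^*).
\]
Taking suprema over bounded intervals and using \eqref{eq:N}, we obtain $\|g-g^*\|_\infty\lesssim\tau$. Set
\[
u^\sharp=w^*+g=u^*+(g-g^*),\qquad u^\flat=u^\sharp+\nu .
\]
Both signals have norm at most $1-\delta+o(1)$, and
\begin{equation}\label{eq:eta}
\eta:=L^+\hat y+Dg=Du^\sharp+\nu
\end{equation}
is known.

\medskip\noindent\emph{Step 2: sharing the input bound.}
Put $\kappa_j=1/\sigma$ for $j<J$. Put $\kappa_J=1$ if $m_J=1$, and $\kappa_J=\sigma^{-1/2}$ otherwise. Let
\[
T_j=(\kappa_j\eps_0)^{1/r_j},\qquad T_0=0,\qquad k_j=(1+T_js)^{-(r_j-1)}\quad(1\le j\le J).
\]
Then $T_{j-1}=o(T_j)$. We construct a known signal $\mu$ such that
\begin{equation}\label{eq:mu}
\|\mu\|_\infty\le1-\delta+O(\sigma),\qquad \|d_j\|_\infty\lesssim T_j,\quad\text{where }d_j=s^{-1}(\mu_j-u^\flat_j).
\end{equation}
Blocks of lower order have to react faster, so they are served first. Before stage $j$ we have known signals $\mu_1,\dots,\mu_{j-1}$ and a known scalar signal $\beta_j\ge0$, the input that remains available. For the analysis we also have a signal $u^{(j)}$ with blocks $j,\dots,J$. At all times these satisfy
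\begin{equation}\label{eq:ind}
\begin{gathered}
\|(\mu_1,\dots,\mu_{j-1},\beta_j)\|\le1-\delta+O(\sigma)\le1,\\
\|u^{(j)}\|\le\beta_j,\qquad \|s^{-1}(u^{(j)}-u^\flat_{\ge j})\|\lesssim T_{j-1}.
\end{gathered}
\end{equation}
To start, take $u^{(1)}=u^\flat$ and $\beta_1=1-\delta+\sigma$.

The signal $v_j=s^{-1}k_j(s+1)^{r_j}\eta_j$ is known, because this filter is proper. By \eqref{eq:eta},
\[
v_j=s^{-1}k_ju^{(j)}_j+e_j,\qquad
e_j=k_js^{-1}\bigl(u^\flat_j-u^{(j)}_j\bigr)+k_j\frac{(s+1)^{r_j}-1}{s}\,\nu_j .
\]
The first term of $e_j$ is $O(T_{j-1})=o(T_j/\kappa_j)$. By \eqref{eq:kernel}, the second is $O(\eps_0T_j^{1-r_j})=O(T_j/\kappa_j)$. Hence $\|e_j\|_\infty\le\bar e_j:=c_1T_j/\kappa_j$, with $c_1$ depending only on $\Sigma$. We define $\mu_j$ as a feedback of $\tilde Z=v_j-s^{-1}\mu_j$.

\smallskip\emph{Stage $j<J$.} Let $\Lambda=r_jT_j-s^{-1}(1-k_j)\beta_j$. Then $T_j\le\Lambda\le r_jT_j$ by \eqref{eq:kernel}, and $\dot\Lambda=k_j\beta_j-\beta_j$. Set
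\[
\mu_j=\beta_j\tilde Z/\Lambda .
\]
To analyze this law, let $Z$, with blocks $j,\dots,J$, solve $\dot Z=k_ju^{(j)}-\beta_jZ/\Lambda$ with $Z(0)=0$. Positivity of $k_j$ gives $\|k_ju^{(j)}\|\le k_j\beta_j$. Hence, almost everywhere,
\[
\frac d{dt}\bigl(\|Z\|-\Lambda\bigr)\le-\frac{\beta_j}{\Lambda}\bigl(\|Z\|-\Lambda\bigr),
\]
and so $\|Z\|\le\Lambda$. Let $E=s^{-1}(\mu_j-\beta_jZ_j/\Lambda)$. Then $\tilde Z-Z_j=e_j-E$ and $\dot E=(\beta_j/\Lambda)(e_j-E)$ with $E(0)=0$. It follows that $\|E\|\le\bar e_j$, and therefore
\[
\|\mu_j-\beta_jZ_j/\Lambda\|\le2\bar e_j/T_j=2c_1\sigma .
\]
With $u^{(j+1)}=\beta_jZ_{>j}/\Lambda$, we get $\|(\mu_j,u^{(j+1)})\|\le\beta_j+2c_1\sigma$. Define
\[
\beta_{j+1}=\bigl((\beta_j+2c_1\sigma)^2-\|\mu_j\|^2\bigr)^{1/2}.
\]
Then $\|u^{(j+1)}\|\le\beta_{j+1}$, and the first norm in \eqref{eq:ind} grows by at most $2c_1\sigma$. Moreover,
\[
s^{-1}\bigl((\mu_j,u^{(j+1)})-u^{(j)}\bigr)=(E,0)-Z-s^{-1}(1-k_j)u^{(j)}=O(T_j).
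\]
This proves \eqref{eq:ind} for $j+1$, together with the bound on $d_j$.

\smallskip\emph{Stage $J$.} Set
\[
\mu_J=(\beta_J+\sigma)\sat(\tilde Z/\bar e_J),
\]
and let $Z=s^{-1}(k_Ju^{(J)}-\mu_J)=\tilde Z-e_J$. Suppose that $\|Z\|\ge2\kappa_J\bar e_J$. Then $\|\tilde Z\|\ge\bar e_J$, and \eqref{eq:angle} gives $\cos\angle(Z,\tilde Z)\ge1-\sigma/4$ for either value of $\kappa_J$. Since $(\beta_J+\sigma)(1-\sigma/4)\ge\beta_J$, we obtain
\[
\frac d{dt}\|Z\|\le k_J\beta_J-\beta_J .
\]
The signal $s^{-1}(1-k_J)\beta_J$ takes values in $[0,(r-1)T_J]$, so the integral of the right side over any interval is at most $(r-1)T_J$. Therefore $\|Z\|_\infty\le2\kappa_J\bar e_J+(r-1)T_J\lesssim T_J$. Since $s^{-1}(\mu_J-u^{(J)})=-Z-s^{-1}(1-k_J)u^{(J)}$ and $\|\mu_J\|\le\beta_J+\sigma$, this completes \eqref{eq:mu}.

\medskip\noindent\emph{Step 3: a slow correction.}
We use a binomial filter of the kind found in disturbance observers \citep{UH91}:
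\[
\Phi(s)=(1+s)^{-2r}\sum_{i=0}^{r-1}\binom{2r}{i}s^i,\qquad F_j(s)=\Phi(s/\lambda_j),\qquad\lambda_j=\sigma/T_j\ge1 .
\]
For $0\le i\le r$, both $s^i\Phi$ and $s^{-i}(1-\Phi)$ belong to $\cS$. By scaling,
\begin{equation}\label{eq:F}
\|s^iF_j\|_1\lesssim\lambda_j^i,\qquad\|s^{-i}(1-F_j)\|_1\lesssim\lambda_j^{-i}.
\end{equation}
Define the known signal $\bar u_j=(1-F_j)\mu_j+F_j(s+1)^{r_j}\eta_j$. Since $\mu_j-u^\sharp_j=sd_j+\nu_j$, equation \eqref{eq:eta} gives
\begin{align*}
\bar u_j-\mu_j&=-sF_jd_j+F_j\bigl((s+1)^{r_j}-1\bigr)\nu_j,\\
\frac{\bar u_j-u^\sharp_j}{(s+1)^{r_j}}&=\Bigl(\frac{s}{s+1}\Bigr)^{r_j}s^{1-r_j}(1-F_j)d_j+\Bigl(\frac{1-F_j}{(s+1)^{r_j}}+F_j\Bigr)\nu_j .
\end{align*}
By \eqref{eq:mu} and \eqref{eq:F}, the first line is $O(\lambda_jT_j+\lambda_j^{r_j}\eps_0)=O(\sigma)$. The second is $O(T_j\lambda_j^{1-r_j}+\eps_0)=O(\eps_0\kappa_j\sigma^{1-r_j})$. For $j<J$ we have $\kappa_j\sigma^{1-r_j}=\sigma^{-r_j}\le\sigma^{1-r}\le\sigma^{-q}$, and for $j=J$ we have $\kappa_J\sigma^{1-r}=\sigma^{-q}$. Thus
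\begin{equation}\label{eq:ubar}
\|\bar u\|_\infty\le1-\delta+O(\sigma),\qquad\|D(\bar u-u^\sharp)\|_\infty\lesssim\eps_0\sigma^{-q}.
\end{equation}

\medskip\noindent\emph{Step 4: the concrete input.}
Apply \eqref{eq:form} with the known signal $w=\bar u-g$. Then $w-w^*=\bar u-u^\sharp$, so
\[
y-y^*=LD(\bar u-u^\sharp),\qquad u=\bar u-(g-g^*)+N(\bar u-u^\sharp).
\]
Write $N=N(1-k_0)+(Nk_0D^{-1})D$. By \eqref{eq:N} and \eqref{eq:ubar},
\[
\|N(\bar u-u^\sharp)\|_\infty\lesssim\tau+\tau^{1-r}\eps_0\sigma^{-q}=o(1).
\]
Hence $\|u\|_\infty\le1-\delta+O(\sigma)+o(1)$. This is at most $1$ once $c_0$, and then $\eps_0$, are small enough. Also $\|y-\hat y\|_\infty\le\eps_0+O(\eps_0\sigma^{-q})\le c_+\eps_0\delta^{-q}$.

The interface consists of proper rational filters and of differential equations that are Lipschitz in their own states. To define it on infeasible references as well, take the positive part under the square root and saturate $u$. Neither change affects a feasible reference.
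\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(a)]
First, for any system satisfying Assumption~\ref{as:lin},
\begin{equation}\label{eq:trivial}
\cE(\eps_0,\delta)\ge\eps_0 .
\end{equation}
Indeed, a reference that moves linearly from $0$ to a point of norm $\eps_0$ in time $h$ and stays there has the witness $u^*=0$, while $y(h)=O(h)$ as $h\to0$.

Fix a causal interface. Put $\alpha=1$ if $m_J=1$, and $\alpha=\sqrt\delta$ otherwise. Define $T$ and $\theta$ by
\[
\|L\|_1\alpha T^r=\eps_0/2,\qquad\theta=1-3\delta/2\ge1/4 .
\]
The construction lasts at most $t_*=4T/\delta=o(1)$. The impulse response of $N$ is bounded. So for small $\eps_0$ we have $t_*\le1$, and $N$ has peak gain at most $\delta/2$ on $[0,t_*]$. On this interval, in the notation of \eqref{eq:form}, the interface satisfies $\|w\|\le1+\delta$, while $\|w^*\|\le\theta$ implies $\|u^*\|\le1-\delta$. We choose $w^*$ with all blocks zero except the last, and study
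\[
z=s^{-1}(w_J^*-w_J).
\]

\emph{Opening a gap.} Time is divided into rounds of length $T$. At the start $t_k$ of a round, suppose that $\|(\hat y-y^*)(t_k)\|\le\eps_0/2$; initially this difference is zero. Write $z(t_k)=z_kv$ with $z_k\ge0$ and $\|v\|=1$. Consider the two constant continuations
\[
w_J^{*\pm}=\pm\theta\quad(m_J=1),\qquad\quad w_J^{*\pm}=\theta\bigl(\sqrt{1-\delta}\,v\pm\sqrt\delta\,v'\bigr)\quad(m_J\ge2),
\]
where $v'$ is a unit vector orthogonal to $v$. The step response of $(s+1)^{-r}$ is at most $t^r$. The corresponding outputs thus satisfy $\frac12\|y^+-y^-\|\le\|L\|_1\alpha T^r=\eps_0/2$ during the round. Present the reference
\[
\hat y(t)=\frac{y^+(t)+y^-(t)}2+\Bigl(1-\frac{t-t_k}T\Bigr)(\hat y-y^*)(t_k).
\]
It continues the previous reference in a Lipschitz way. It is within $\eps_0$ of both outputs during the round, and within $\eps_0/2$ of both at its end. By causality, $w$ on the round does not depend on the sign. Keep the sign for which $z_{k+1}=\|z(t_k+T)\|$ is larger.

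If $m_J=1$, the first round already gives $\|z\|\ge\theta T\ge T/4$. If $m_J\ge2$, the two possible endpoints are $\bar z\pm\theta\sqrt\delta\,Tv'$, where
\[
v^\T\bar z\ge z_k+\theta\sqrt{1-\delta}\,T-(1+\delta)T\ge z_k-4\delta T .
\]
This implies $\|\bar z\|^2\ge z_k^2-8\delta Tz_k$; the right side is nonpositive when $z_k<4\delta T$. By the parallelogram law,
\[
z_{k+1}^2\ge z_k^2-8\delta Tz_k+\frac{\delta T^2}{16}\ge z_k^2+\frac{\delta T^2}{32}\qquad\text{whenever }z_k\le\frac T{256}.
\]
In both cases, $\|z\|\ge T/256$ after at most $\lceil1/\delta\rceil$ rounds.

\emph{Keeping the gap.} From that time on, take $w_J^*=\theta v$, where $v$ is the direction of $z$ at that time, and keep $\hat y-y^*$ constant. Then $v^\T\dot z\ge-3\delta$. So $v^\T z\ge T/512$ on an interval of length $\Delta=T/(1536\delta)$. After this interval, continue with $u^*=0$. The resulting reference is locally Lipschitz and $(\eps_0,\delta)$-feasible.

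The function $\phi=v^\T s^{-r}(w_J^*-w_J)$ satisfies $\phi^{(r-1)}=v^\T z$. Its finite difference of order $r-1$ with step $\Delta/r$, taken inside that interval, shows that
\[
2^{r-1}\sup_{[0,t_*]}|\phi|\ge\frac T{512}\Bigl(\frac\Delta r\Bigr)^{r-1}\gtrsim T^r\delta^{1-r}\gtrsim\eps_0\delta^{-q}.
\]
On the other hand, $\phi=v^\T(1+s^{-1})^r[L^+(y^*-y)]_J$, and $1+s^{-1}$ has peak gain at most $2$ on $[0,1]$. Hence $\|y^*-y\|_\infty\gtrsim\eps_0\delta^{-q}$. The interface was arbitrary, so $\cE+\eps_0\gtrsim\eps_0\delta^{-q}$. Now \eqref{eq:trivial} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
There are $s_0$ with $\re s_0\ge0$ and a nonzero complex pair $(x^0,u^0)$ such that $Ax^0+Bu^0=s_0x^0$ and $Cx^0=0$. Since $B$ is injective, $x^0\ne0$. Scale the pair so that $\|u^0\|\le\frac14$ and $x_h:=\re x^0\ne0$.

The state $x_h$ can be approached with almost no output. For large $\tau$, define on $[0,\tau]$
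\[
(\xi,\upsilon)(t)=\frac t\tau\,\re\bigl(e^{s_0(t-\tau)}(x^0,u^0)\bigr).
\]
Then $C\xi=0$ and $\dot\xi=A\xi+B\upsilon+O(1/\tau)$. From rest, the input $u^*=\upsilon+K(x^*-\xi)$ gives $x^*-\xi=O(1/\tau)$. Thus $\|u^*\|\le\frac12$, $y^*=O(1/\tau)$ and $x^*(\tau)=x_h+O(1/\tau)$.

Let $l$ be the least index with $CA^lB\ne0$, which exists by observability. Let $v^\T$ be a nonzero row of $CA^lB$, normalized to unit length. Along any solution $(\Delta x,\Delta u)$ of the state equation with zero output on an interval, differentiation gives $CA^{l+1}\Delta x+CA^lB\Delta u=0$ almost everywhere. Hence $v^\T\Delta u$ agrees almost everywhere with a continuous function. Fix a measurable $\varsigma:[0,\infty)\to\{-1,1\}$ that takes each value on a subset of positive measure of every interval.

Let $\delta\le\frac12$, and suppose that the infimum in (b) is zero. By \eqref{eq:trivial}, there are positive $\eps_i\to0$ and interfaces whose worst errors on $(\eps_i,\delta)$-feasible references tend to zero. Choose $\tau_i\to\infty$ so that the trajectory above has $\|y^*\|\le\eps_i$. Form two witnesses: follow that trajectory or its negative up to time $\tau_i$, and then apply the input $(1-\delta)\varsigma(t-\tau_i)v$. Call their outputs $y^\pm$. The references that vanish up to $\tau_i$ and equal $y^\pm(t)-y^\pm(\tau_i)$ afterwards are locally Lipschitz and $(\eps_i,\delta)$-feasible.

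By causality, the concrete state at time $\tau_i$ is the same for the two references. It is bounded in $i$ by observability, since input and output are bounded on $[\tau_i-1,\tau_i]$. Shift $\tau_i$ to zero. Pass to a subsequence along which this state converges to some $\bar x$, and the two inputs converge weakly in $L^2[0,1]$ to $u^\pm$. By convexity $\|u^\pm\|\le1$ almost everywhere. In the limit, the differences between the concrete trajectories and the witnesses have zero output on $[0,1]$, with
\[
\Delta x^\pm(0)=\bar x\mp x_h,\qquad\Delta u^\pm=u^\pm-(1-\delta)\varsigma v .
\]
We have $|(1-\delta)\varsigma+v^\T\Delta u^\pm|\le1$ almost everywhere. Continuity of $v^\T\Delta u^\pm$ and the choice of $\varsigma$ force $|v^\T\Delta u^\pm|\le\delta$. Therefore
\[
\|\Delta u^\pm\|^2=\|u^\pm\|^2-(1-\delta)^2-2(1-\delta)\varsigma\,v^\T\Delta u^\pm\le4\delta .
\]
Observability now gives $\|\bar x\mp x_h\|\lesssim\sqrt\delta$ for both signs, so $\|x_h\|\lesssim\sqrt\delta$. Since $x_h\ne0$ is independent of $\delta$, this is false for small $\delta$.
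\end{proof}

\begin{remark}
Let $\Sigma$ be linear and stabilizable, with $B$ injective. If $C$ is replaced by $M^{1/2}$, then \eqref{eq:rank} always holds, with $r=1$ and $q=\chi/2$. Applying Theorem~\ref{thm:sharp}(a) to the abstraction $\dot{\hat x}=\hat u$ in $\R^n$, with $\pi=\hat x$, shows that the factor $\delta^{-\chi/2}$ in the bound on $V_g$ in Corollary~\ref{cor:complete} cannot be improved by any causal interface. This also explains the role of $\pi$. When \eqref{eq:rank} fails for the true output, $\pi$ supplies the information on the witness state that the output conceals.
\end{remark}

\section{Case study}\label{sec:case}

We return to Example~\ref{ex} and keep the data of \citet{HLAZZ26}:
\[
M=\begin{bmatrix}3.9544&1.1805\\1.1805&4.2262\end{bmatrix},\qquad K=-\begin{bmatrix}1.3298&1.4108\end{bmatrix},\qquad a_1=0.5,\qquad b=0.569,
\]
with $\pi=(\hat x,\hat u)$ and $\varphi=0$. Then $\chi=0$, $\gamma_-=\gamma_+<2.056$, $\gamma_K<0.845$, and we may take $\gamma_f=3.006$.

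First let $\hat u$ be absolutely continuous with $|\dot{\hat u}|\le0.52$. Theorem~\ref{thm:static} applies with $x^*=\pi$, $u^*=\dot{\hat u}$, $\eps_0=\bar r=0$, $b_0=b_1=0.52$, $\ell=0.0035$ and $\eps=0.05$, from all initial states with $V_g\le0.04$. Compared with the rate $0.0486$ and the precision $0.5$ reported there, both improve tenfold under the same input bound, on a correspondingly narrower initial set. Letting $\ell$ and $\eps$ tend to zero admits every rate below $b$. No rate above $b$ can be admitted, because a ramp with that slope makes the error unbounded.

Next let $\hat u=\hat u_c+\hat u_d$, where $|\dot{\hat u}_c|\le0.34$ and $\hat u_d$ is any measurable signal with $|\hat u_d|\le0.005$. This covers quantization with step $0.01$, with any number of jumps. Take $x^*=(\hat x,\hat u_c)$ and $u^*=\dot{\hat u}_c$. Theorem~\ref{thm:static} applies from $x(0)=x^*(0)$, with $\eps_0=0.005\gamma_+$, $\bar r=0.01$, $\ell=0.01$, $b_0=b_1=0.34$ and $\eps=0.27$.

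Finally, Theorem~\ref{thm:sharp} admits $\hat u_d$ of any amplitude, such as the square wave of Example~\ref{ex}. For small $\eps_0$ and $x(0)=(\hat x(0),\hat u_c(0))$, it suffices that $|\dot{\hat u}_c|\le(1-\delta)b$ and $|\int_0^t\hat u_d|\le\eps_0$ for all $t$. Over all feasible references, the optimal precision has order $\eps_0/\delta$. For the same double integrator in the plane, with a Euclidean bound on the acceleration, it has order $\eps_0/\delta^{3/2}$.

\section{Conclusion}\label{sec:con}

Rate bounds and continuity of the abstract input can be replaced by feasibility with an input margin. Under Assumption~\ref{as:static}, a static interface does this when closeness is measured in the state space. For the linear systems of Assumption~\ref{as:lin}, closeness of outputs suffices at every margin exactly when the system is left invertible and minimum phase, and the precision then loses a factor of exact order $\delta^{-q}$. This law is proved for Euclidean input bounds and for $\eps_0$ small relative to $\delta$, with constants that depend on the system. The exponents for other input sets, and an output version for nonlinear concrete systems, are left open.

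\end{document}
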